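\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\indist}{\overset{d}{\rightarrow}}
\newcommand{\inprob}{\overset{P}{\rightarrow}}
\newcommand{\tp}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\init}{\mathrm{init}}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Short proofs of asymptotic normality in noisy dynamic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of \citet{mk26} for the two-stage moment estimator of edge density, error rates and evolution rates in a noisy dynamic network.
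The moment map has an explicit smooth left inverse, so one triangle inequality gives the rate of convergence at both stages, and one first-order expansion gives the limit.
The identification, rank and covariance assumptions of the original theorem, previously checked numerically, turn out to hold for any fixed number $K\ge3$ of snapshots.
For a convergent sequence of parameters in the compact search region, the normal limit holds exactly when their distance to its boundary is of larger order than $1/n$, where $n$ is the number of nodes.
We also give a short proof of bootstrap validity for higher-order subgraph densities, when the rates are known, the Gaussian sampler exists and the variance is non-degenerate.
\end{abstract}

\noindent
{\bf Keywords:} generalized method of moments; hidden Markov model; measurement error; subgraph density

\section{Introduction} \label{sec:intro}

Recorded networks often contain spurious edges and miss true ones, and such errors bias summaries as basic as the edge density.
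\citet{cky22} showed that a single observation does not suffice to remove this bias when the error rates are unknown, but that three independent replicates do.
\citet{mk26}, henceforth MK, replaced the replicates by snapshots of a network which evolves in time.
Their main theorem (MK, Proposition 1) states that a two-stage generalized method of moments (GMM) estimator is asymptotically normal, and efficient among GMM estimators which use the same moments.

MK prove this along the general lines of \citet{nm94}.
They establish uniform convergence of the objective, invoke a consistency theorem for extremum estimators, prove a limit theorem for the score, and control a random Hessian.
The usual minimum distance argument in \citet{nm94} avoids the Hessian, but retains the consistency theorem.
Both routes need injectivity of the moment map, full rank of its derivative, and non-singularity of the moment covariance.
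MK assume these three properties and support them numerically.

Our proof rests on one observation: {\em the parameters can be written as smooth functions of the moments, by the same formulas on the whole parameter space.}
A minimizer fits the data at least as well as the truth.
Its moments are therefore within $O_{\prob}(1/n)$ of the true moments, and the formulas transfer this bound to the parameters.
No limiting objective, uniform convergence, consistency theorem or Hessian is needed.
The same formulas prove injectivity and full rank, and a few more lines prove non-singularity.
The only probabilistic inputs are the Lindeberg central limit theorem and Slutsky's theorem.

The ingredients have precedents.
Recovering the persistence of a latent chain from a ratio of lagged covariances goes back to \citet{heise69}, and moment methods based on triples of observations are standard for hidden Markov models \citep{hkz12}.
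\citet{critch12} gave a generic inverse for the binary hidden Markov model, using a denominator which vanishes at stationarity.
The closest work in method is \citet{agn23}.
For one long stationary two-state chain, they bound the error of a minimum distance estimator by inverting the law of three consecutive observations.
Here the chains are short and need not be stationary, and we use an inverse which covers both situations.
Comparing a minimizer with the truth by the triangle inequality is classical, see for instance \citet{pp89}.
So are the linearization of the normal equations and the efficiency calculation \citep{hansen82,nm94}.

MK also justify a bootstrap for higher-order subgraph densities (MK, Propositions 3 and 4), by adapting several expansions from \citet{cky22} and applying the Berry--Esseen theorem twice.
We derive these results from a single estimate, based on the inequality of \citet{es81}.

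Two qualifications are necessary.
MK's Proposition 1 allows the true parameter to lie on the boundary of the search region, where its conclusion is false.
We prove the conclusion in every case in which it is true.
Their Proposition 3 is stated without a lower bound on the variance.
We add one, and show by example that it cannot simply be omitted.

Section~\ref{sec:model} describes the model, Sections~\ref{sec:gmm} and~\ref{sec:ho} state the results, and Section~\ref{sec:conclusion} concludes.
Complete proofs are in the appendices, as indicated in Table~\ref{tab:map}.
They use no result of MK or of \citet{cky22}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Target & In MK & Statement & Proof \\ \hline
Edge density and rates & Prop.~1 & Sec.~\ref{sec:gmm} & App.~\ref{app:gmm} \\ \hline
Higher-order densities & Props.~3, 4 & Sec.~\ref{sec:ho} & App.~\ref{app:ho} \\ \hline
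\end{tabular}
\caption{Where the results are stated and proved. \label{tab:map}}
\end{table}

\section{Noisy dynamic network model} \label{sec:model}

Index the $N=\binom n2$ node pairs by $e$, and fix the number $K$ of snapshots.
The initial network $\bm A^{(1)}\in\{0,1\}^N$ is deterministic, with edge density $\delta_1(n)=N^{-1}\sum_eA^{(1)}_e$.
Each pair carries a hidden Markov chain with
\[
 \prob(A_e^{(k+1)}=1\mid A_e^{(k)}=0)=\lambda,\qquad \prob(A_e^{(k+1)}=0\mid A_e^{(k)}=1)=\mu .
\]
Given this chain, the entries of the observed sequence $\vec Y_e=(Y_e^{(1)},\ldots,Y_e^{(K)})^{\tp}\in\{0,1\}^K$ are independent, with
\[
 \prob(Y_e^{(k)}=1\mid A_e^{(k)}=0)=\alpha,\qquad \prob(Y_e^{(k)}=0\mid A_e^{(k)}=1)=\beta .
\]
Different pairs are independent, and $\theta=(\alpha,\beta,\lambda,\mu)\in(0,1)^4$ does not depend on $n$.
We write $\psi=(\delta_1,\theta)$ for a generic parameter and $\psi_n=(\delta_1(n),\theta)$ for the true one.
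The parameter space and the compact search region are
\begin{align*}
 \Psi&=\{\psi\in(0,1)^5:\alpha+\beta<1,\ \lambda+\mu<1\},\\
 \bar\Psi&=\{\psi\in[\xi,1-\xi]^5:\alpha+\beta\le1-\xi,\ \lambda+\mu\le1-\xi\},
\end{align*}
where $\xi>0$ is fixed. Throughout,
\[
 c=1-\alpha-\beta,\qquad \gamma=1-\lambda-\mu .
\]
Both quantities are positive on $\Psi$.

\section{GMM estimation of edge density} \label{sec:gmm}

Let $K\ge3$. For $y\in\{0,1\}^K$, let $T(y)\in\real^7$ list the counts
\[
 \sum_{k=3}^K\mathbb I\{(y_{k-2},y_{k-1},y_k)=t\},\qquad t\in\{0,1\}^3\setminus\{(1,1,1)\}.
\]
MK use the two moment functions
\[
 m^{\init}(y)=(y_1,T(y)),\qquad m^*(y)=(y_1,\ldots,y_{K-3},T(y)),
\]
both of which are taken to be $T(y)$ when $K=3$.
For either function $m$, put
\begin{align*}
 \hat{\bm m}&=N^{-1}\textstyle\sum_em(\vec Y_e),\\
 \bm m(\psi)&=\delta_1\E_\theta\{m(\vec Y_e)\mid A_e^{(1)}=1\}+(1-\delta_1)\E_\theta\{m(\vec Y_e)\mid A_e^{(1)}=0\},\\
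 \bm\Sigma(\psi)&=\delta_1\cov_\theta\{m(\vec Y_e)\mid A_e^{(1)}=1\}+(1-\delta_1)\cov_\theta\{m(\vec Y_e)\mid A_e^{(1)}=0\}.
\end{align*}
The last two maps are polynomial in $\psi$, and $\hat{\bm m}$ has mean $\bm m(\psi_n)$ and covariance $\bm\Sigma(\psi_n)/N$.
Superscripts indicate which moment function is used.
The estimator is
\begin{align}
 \hat\psi^{\init}&\in\operatorname*{argmin}_{\psi\in\Psi}\ \lVert\hat{\bm m}^{\init}-\bm m^{\init}(\psi)\rVert^2,
 \qquad \widehat{\bm W}=\bm\Sigma^*(\hat\psi^{\init})^{-1},\label{eq:stage1}\\
 \hat\psi&\in\operatorname*{argmin}_{\psi\in\bar\Psi}\ \{\hat{\bm m}^*-\bm m^*(\psi)\}^{\tp}\widehat{\bm W}\{\hat{\bm m}^*-\bm m^*(\psi)\}.\label{eq:stage2}
\end{align}
Ties may be broken in any way.
If the minimum in \eqref{eq:stage1} is not attained, let $\hat\psi^{\init}$ be any point of $\Psi$.
We will see that this event has probability tending to zero.

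\subsection{Identifiability}

The next two lemmas take the place of MK's Assumptions 1, 3 and 4.

\begin{lemma} \label{lem:inverse}
For $m\in\{m^{\init},m^*\}$, there are an open set $\mathcal U\supset\bm m(\Psi)$ and a smooth map $g:\mathcal U\to\real^5$ such that $g(\bm m(\psi))=\psi$ for all $\psi\in\Psi$.
\end{lemma}

In particular $\bm m$ is injective on $\Psi$, and by the chain rule its derivative $\bm{Dm}$ has full column rank there.

\begin{lemma} \label{lem:pd}
The matrix $\bm\Sigma^*(\psi)$ is positive definite for all $\psi\in\Psi$.
\end{lemma}

By continuity, its eigenvalues are bounded away from zero and infinity on $\bar\Psi$.

\subsection{Asymptotic normality}

Only MK's Assumption 2 remains.

\begin{assumption} \label{as:seq}
The true parameters $\psi_n$ belong to $\bar\Psi$ and converge to a limit $\psi_\infty$.
\end{assumption}

Write $\bm D=\bm{Dm}^*(\psi_\infty)$, $\bm\Sigma=\bm\Sigma^*(\psi_\infty)$ and $\bm V=(\bm D^{\tp}\bm\Sigma^{-1}\bm D)^{-1}$.
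Our main result is the following.

\begin{proposition} \label{prop:main}
Let $K\ge3$ and suppose Assumption~\ref{as:seq} holds. Then
\begin{equation} \label{eq:clt}
 \sqrt N(\hat\psi-\psi_n)\indist\mathcal N(\bm0,\bm V)
\end{equation}
if and only if
\begin{equation} \label{eq:interior}
 \sqrt N\operatorname{dist}(\psi_n,\partial\bar\Psi)\to\infty .
\end{equation}
Under \eqref{eq:interior}, replacing $\widehat{\bm W}$ by any weight matrices with a non-random positive definite limit in probability gives a centered normal limit with covariance $\succeq\bm V$.
\end{proposition}

\begin{remark}
Condition \eqref{eq:interior} holds whenever $\psi_\infty$ is an interior point of $\bar\Psi$.
It is absent from MK's statement, although their proof uses an unconstrained first-order condition.
If $\alpha=\xi$, for example, then $\hat\alpha\ge\alpha$ always, and \eqref{eq:clt} is impossible.
\end{remark}

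\begin{remark}
A reader who grants MK's assumptions can skip Lemma~\ref{lem:pd}.
Lemma~\ref{lem:inverse} does more than confirm their injectivity assumption.
The first stage searches the non-compact set $\Psi$, on which injectivity alone does not give a continuous inverse, and to which a consistency theorem for compact spaces does not directly apply.
\end{remark}

\section{Higher-order subgraph densities} \label{sec:ho}

In this section $\theta$ is known, $K\ge1$, and $\bm A=\bm A^{(1)}$ is arbitrary.
A pattern $H$ prescribes values $\tau_1,\ldots,\tau_L\in\{0,1\}$ on $L$ distinct node pairs, with $L$ fixed.
Let $\mathcal V$ be a family of placements $\bm v=(v_1,\ldots,v_L)$ of these pairs in the network.
The density of $H$ is $C_H=F(\bm A)$, where
\[
 F(\bm z)=\frac1{|\mathcal V|}\sum_{\bm v\in\mathcal V}\prod_{\ell=1}^Lz_{v_\ell}^{\tau_\ell}(1-z_{v_\ell})^{1-\tau_\ell},\qquad\bm z\in\real^N .
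\]
This polynomial is {\em multi-affine}, that is, affine in each coordinate separately.
Let $p_e$ be the fraction of placements which contain $e$, and $p_{ef}$ the fraction which contain both $e$ and $f$.

\begin{assumption} \label{as:spread}
$\max_ep_e=O(N^{-1})$ and $\max_{e\ne f}p_{ef}=o(N^{-1})$.
\end{assumption}

This is automatic in MK's setting, where $\mathcal V$ consists of all placements of a fixed subgraph.
Indeed $p_e=L/N$ by symmetry, and $p_{ef}=O(n^{-3})$ because two distinct pairs cover at least three nodes.

We have $\E Y_e^{(k)}=x_k+d_kA_e$, where $d_k=c\gamma^{k-1}$ and $x_k$ depends only on $\theta$ and $k$.
Suppose that every $d_k\ne0$, and put $X_e^{(k)}=(Y_e^{(k)}-x_k)/d_k$, so that $\E\bm X^{(k)}=\bm A$.
MK's unbiased estimators of $C_H$ are the entries of $\widetilde{\bm C}=(F(\bm X^{(1)}),\ldots,F(\bm X^{(K)}))^{\tp}$. Define
\[
 \bm R_n=\sqrt N(\widetilde{\bm C}-C_H\bm1_K),\qquad\bm\Gamma_n=\cov(\bm R_n).
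\]

To describe their bootstrap, let $\bm\Omega_j=\cov(\vec Y_e\mid A_e=j)$ and
\[
 \bm Q_0=\{(1-\beta)\bm\Omega_0-\alpha\bm\Omega_1\}/c,\qquad\bm Q_1=\{(1-\alpha)\bm\Omega_1-\beta\bm\Omega_0\}/c .
\]
Write $\bm Q_{(e)}$ for $\bm Q_{Y_e^{(1)}}$.
Since $(1-\alpha)\bm Q_0+\alpha\bm Q_1=\bm\Omega_0$ and $\beta\bm Q_0+(1-\beta)\bm Q_1=\bm\Omega_1$, we have $\E\bm Q_{(e)}=\cov(\vec Y_e)$.
Given the data $\bm Y$, draw independent $\vec Y_e^\dagger\sim\mathcal N(\bm0,\bm Q_{(e)})$.
This presupposes, as in MK, that $\bm Q_0$ and $\bm Q_1$ are positive semidefinite.
The bootstrap statistic is
\[
 \bm S^\dagger=N^{-1/2}\sum_e\widehat{\bm M}_e\vec Y_e^\dagger,\qquad
 \widehat{\bm M}_e=N\operatorname{diag}\{\partial_eF(\bm X^{(k)})/d_k\}_{k=1}^K ,
\]
where $\partial_e=\partial/\partial z_e$.
Finally, let $\widehat{\bm\Gamma}_n=\cov(\bm S^\dagger\mid\bm Y)$, and let $\bm w(\bm\Gamma)=\bm\Gamma^{-1}\bm1_K/(\bm1_K^{\tp}\bm\Gamma^{-1}\bm1_K)$ be the weights of minimum variance for covariance $\bm\Gamma$.

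\begin{proposition} \label{prop:boot}
Suppose Assumption~\ref{as:spread} holds, every $d_k\ne0$, and $\bm Q_0,\bm Q_1\succeq0$.
\begin{enumerate}
\item[(i)] $\widehat{\bm\Gamma}_n-\bm\Gamma_n\inprob\bm0$.
\item[(ii)] If $\bm a\in\real^K$ satisfies $\liminf\bm a^{\tp}\bm\Gamma_n\bm a>0$, then
\[
 \sup_{z\in\real}\left\lvert\prob(\bm a^{\tp}\bm R_n>z)-\prob(\bm a^{\tp}\bm S^\dagger>z\mid\bm Y)\right\rvert\inprob0 .
\]
\item[(iii)] If $\liminf\lambda_{\min}(\bm\Gamma_n)>0$, then $\sqrt N\{\bm w(\widehat{\bm\Gamma}_n)-\bm w(\bm\Gamma_n)\}^{\tp}\widetilde{\bm C}\inprob0$.
\end{enumerate}
\end{proposition}

Part (iii) gives MK's Proposition 4: the estimated and optimal weights lead to the same limiting distribution.
Part (ii) is their Proposition 3 with a variance condition added.
For $\bm a\ne\bm0$ this condition follows from their Assumption 5, which they impose for Proposition 4.
Remark~\ref{rem:degenerate} shows that (ii) can fail without it.

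\section{Conclusions and future work} \label{sec:conclusion}

An explicit inverse reduces the limit theory of the two-stage estimator to a triangle inequality and a linear equation, and it settles identifiability for every $K\ge3$.
We have not treated MK's comparison model, in which the first and last hidden networks are both fixed.
There the hidden chains are bridges with time-dependent transitions, so Lemma~\ref{lem:inverse} does not apply.
It would be interesting to find a similar inverse for that model.

\appendix

\section{Theory for GMM estimation} \label{app:gmm}

\subsection{Identifiability}

We begin with the two supporting lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
Consider a single chain $(A_k,Y_k)_{k\le K}$ with $A_1\sim\operatorname{Bernoulli}(\delta_1)$, so that $\bm m(\psi)=\E\,m(Y_1,\ldots,Y_K)$.
Choose $J$ uniformly from $\{0,\ldots,K-3\}$, independently of the chain, and set
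\[
 B_i=Y_{J+i},\qquad Z_i=\alpha+cA_{J+i},\qquad i=1,2,3 .
\]
Seven of the eight probabilities in the law of $(B_1,B_2,B_3)$ are the entries of $\E T/(K-2)$.
Hence this law is an affine function of $\bm m(\psi)$.
So is $\E Y_1$, which is a coordinate of $\bm m(\psi)$ when $K\ge4$ and equals $\E B_1$ when $K=3$.

Given $(Z_1,Z_2,Z_3)$, the $B_i$ are independent with means $Z_i$.
A product of distinct $B_i$ thus has the same expectation as the corresponding product of $Z_i$.
The Markov property and the fact that $Z_i\in\{\alpha,1-\beta\}$ give
\[
 \E(Z_{i+1}\mid Z_1,\ldots,Z_i)=\gamma Z_i+b,\qquad Z_i^2=sZ_i-q,
\]
where $b=(1-\gamma)\alpha+c\lambda$, $s=\alpha+1-\beta$ and $q=\alpha(1-\beta)$.
With $\omega=\var(Z_1)>0$, it follows that
\begin{align*}
 \kappa_2&:=\cov(B_1,B_2)=\gamma\omega,\\
 \kappa_3&:=\cov(B_1,B_3)=\gamma^2\omega,\\
 \kappa_{23}&:=\cov(B_1,B_2B_3)=\cov(Z_1,\gamma Z_2^2+bZ_2)=(\gamma s+b)\kappa_2 .
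\end{align*}
Also $\E B_2=\gamma\E B_1+b$ and $\omega=s\E B_1-q-(\E B_1)^2$.
Solving in turn,
\[
 \gamma=\frac{\kappa_3}{\kappa_2},\quad b=\E B_2-\gamma\E B_1,\quad
 s=\frac{\kappa_{23}/\kappa_2-b}{\gamma},\quad q=s\E B_1-(\E B_1)^2-\frac{\kappa_2}{\gamma}.
\]
Then $c=\sqrt{s^2-4q}$, and
\[
 \alpha=\frac{s-c}2,\quad\beta=1-\alpha-c,\quad\lambda=\frac{b-(1-\gamma)\alpha}{c},\quad
 \mu=1-\gamma-\lambda,\quad\delta_1=\frac{\E Y_1-\alpha}{c}.
\]
Read as functions of the moment vector, these formulas define a smooth map $g$ on the open set $\mathcal U=\{\kappa_2>0,\ \kappa_3>0,\ s^2>4q\}$.
This set contains $\bm m(\Psi)$ because $\gamma$, $\omega$ and $c$ are positive on $\Psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pd}]
Every $y\in\{0,1\}^K$ has positive probability under either initial state.
A null vector of $\bm\Sigma^*(\psi)$ therefore gives a constant function
\[
 y\mapsto\sum_{k\le K-3}a_ky_k+\sum_{k=3}^Kh(y_{k-2},y_{k-1},y_k),\qquad h(1,1,1)=0,
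\]
where the entries of the vector are the $a_k$ and the other seven values of $h$.
Only the last summand involves $y_K$, so $h$ does not depend on its third argument.
Now only the last summand can involve $y_{K-1}$, so $h$ does not depend on its second argument.
The same reasoning with $y_{K-2}$ removes the first.
Thus $h\equiv0$, and then every $a_k=0$.
\end{proof}

\subsection{Asymptotic normality}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For either moment function, $\hat{\bm m}$ is an average of bounded independent vectors, and $N\cov(\hat{\bm m})=\bm\Sigma(\psi_n)\to\bm\Sigma(\psi_\infty)$.
Lindeberg's theorem gives
\begin{equation} \label{eq:mclt}
 \sqrt N\{\hat{\bm m}-\bm m(\psi_n)\}\indist\mathcal N(\bm0,\bm\Sigma(\psi_\infty)).
\end{equation}

{\em Rate.}
Let $\bm W_n$ converge in probability to a positive definite matrix, and write $\lVert x\rVert_n^2=x^{\tp}\bm W_nx$.
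Call $\psi\in\Psi$ {\em good} if $\lVert\hat{\bm m}-\bm m(\psi)\rVert_n\le\lVert\hat{\bm m}-\bm m(\psi_n)\rVert_n$.
Every good $\psi$ satisfies
\[
 \lVert\bm m(\psi)-\bm m(\psi_n)\rVert_n\le2\lVert\hat{\bm m}-\bm m(\psi_n)\rVert_n=O_{\prob}(N^{-1/2}).
\]
The map $g$ of Lemma~\ref{lem:inverse} is Lipschitz near $\bm m(\psi_\infty)$, and $\bm m(\psi_n)\to\bm m(\psi_\infty)$. Hence
\begin{equation} \label{eq:rate}
 \sup_{\psi\text{ good}}\lVert\psi-\psi_n\rVert=\sup_{\psi\text{ good}}\lVert g(\bm m(\psi))-g(\bm m(\psi_n))\rVert=O_{\prob}(N^{-1/2}).
\end{equation}

Apply this first to $m^{\init}$ with $\bm W_n=\bm I$.
With probability tending to one, all good points lie in a fixed closed ball contained in $\Psi$.
The minimum in \eqref{eq:stage1} is then attained, at a good point.
So $\hat\psi^{\init}\inprob\psi_\infty$, and $\widehat{\bm W}\inprob\bm\Sigma^{-1}$ by Lemma~\ref{lem:pd}.
Now apply \eqref{eq:rate} to $m^*$ with $\bm W_n=\widehat{\bm W}$.
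Since $\psi_n\in\bar\Psi$, the minimizer $\hat\psi$ is good, and $\hat\psi-\psi_n=O_{\prob}(N^{-1/2})$.

{\em Limit.}
Under \eqref{eq:interior}, this rate puts $\hat\psi$ in the interior of $\bar\Psi$ with probability tending to one.
On that event, with $\widehat{\bm D}=\bm{Dm}^*(\hat\psi)$,
\[
 \widehat{\bm D}^{\tp}\widehat{\bm W}\{\hat{\bm m}^*-\bm m^*(\hat\psi)\}=\bm0 .
\]
As $\bm m^*$ is a polynomial, $\bm m^*(\hat\psi)=\bm m^*(\psi_n)+\widehat{\bm D}(\hat\psi-\psi_n)+O_{\prob}(N^{-1})$. Substituting,
\[
 \widehat{\bm D}^{\tp}\widehat{\bm W}\widehat{\bm D}\,\sqrt N(\hat\psi-\psi_n)
 =\widehat{\bm D}^{\tp}\widehat{\bm W}\sqrt N\{\hat{\bm m}^*-\bm m^*(\psi_n)\}+o_{\prob}(1).
\]
Here $\widehat{\bm D}\inprob\bm D$, which has full column rank by Lemma~\ref{lem:inverse}.
By \eqref{eq:mclt} and Slutsky's theorem, the limit is centered normal with covariance $\bm G\bm\Sigma\bm G^{\tp}=\bm V$, where $\bm G=\bm V\bm D^{\tp}\bm\Sigma^{-1}$.
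This proves \eqref{eq:clt}.

{\em Efficiency.}
For weights with limit $\bm W$, the same argument replaces $\bm G$ by $\bm G'=(\bm D^{\tp}\bm W\bm D)^{-1}\bm D^{\tp}\bm W$.
Since $\bm G'\bm D=\bm I$, we have $\bm G'\bm\Sigma\bm G^{\tp}=\bm V$, and so
$\bm G'\bm\Sigma\bm G'^{\tp}-\bm V=(\bm G'-\bm G)\bm\Sigma(\bm G'-\bm G)^{\tp}\succeq0$.

{\em Necessity.}
The set $\bar\Psi$ is a finite intersection of half-spaces.
If \eqref{eq:interior} fails, then along a subsequence $\psi_n$ lies within $r/\sqrt N$ of one fixed bounding hyperplane, for some constant $r$.
If $\bm u$ is its outer unit normal, then $\bm u^{\tp}\sqrt N(\hat\psi-\psi_n)\le r$ surely along this subsequence.
This contradicts \eqref{eq:clt}, because $\bm u^{\tp}\bm V\bm u>0$.
\end{proof}

\section{Theory for higher-order subgraph densities} \label{app:ho}

We use the following special case of the Efron--Stein inequality.

\begin{lemma} \label{lem:es}
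If $P$ is multi-affine and $\bm X$ has independent bounded coordinates, then
\[
 \E\{P(\bm X)-P(\E\bm X)\}^2\le\sum_e\var(X_e)\,\E\{\partial_eP(\bm X)\}^2 .
\]
\end{lemma}

\begin{proof}
Expand $P(\bm X)$ in the orthogonal products $\prod_{e\in I}(X_e-\E X_e)$.
The second moment of the term indexed by $I\ne\emptyset$ is counted once on the left and $|I|$ times on the right.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boot}]
The entries of $\bm A$ and $\bm X^{(k)}$ lie in a fixed bounded interval.
For arguments with entries in this interval, $|\partial_eF|\le Cp_e$ and $|\partial_f\partial_eF|\le Cp_{ef}$ for $f\ne e$, while $\partial_e^2F=0$.
Here and below, $C$ denotes constants which do not depend on $n$.
Apply Lemma~\ref{lem:es} to $\partial_eF$, and use $\sum_{f\ne e}p_{ef}=(L-1)p_e$.
This gives, uniformly in $e$,
\begin{equation} \label{eq:grad}
 \E\{\partial_eF(\bm X^{(k)})-\partial_eF(\bm A)\}^2\le C\sum_{f\ne e}p_{ef}^2\le Cp_e\max_{f\ne e}p_{ef}=o(N^{-2}).
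\end{equation}
This one estimate controls both the statistic and its bootstrap version.

Put $\bm M_e=N\operatorname{diag}\{\partial_eF(\bm A)/d_k\}_{k=1}^K$ and $\bm S_n=N^{-1/2}\sum_e\bm M_e(\vec Y_e-\E\vec Y_e)$.
The matrices $\bm M_e$ and $\widehat{\bm M}_e$ are uniformly bounded.
Applying Lemma~\ref{lem:es} to $P(\bm z)=F(\bm z)-\sum_e\partial_eF(\bm A)(z_e-A_e)$ and using \eqref{eq:grad},
\[
 \E\lVert\bm R_n-\bm S_n\rVert^2\le CN\sum_{k,e}\E\{\partial_eF(\bm X^{(k)})-\partial_eF(\bm A)\}^2\to0 .
\]
Since $\cov(\bm S_n)$ is bounded, $\bm\Gamma_n$ is bounded and $\bm\Gamma_n-\cov(\bm S_n)\to\bm0$.

By \eqref{eq:grad} again, $\max_e\E\lVert\widehat{\bm M}_e-\bm M_e\rVert\to0$, so
\[
 \widehat{\bm\Gamma}_n=N^{-1}\sum_e\widehat{\bm M}_e\bm Q_{(e)}\widehat{\bm M}_e=N^{-1}\sum_e\bm M_e\bm Q_{(e)}\bm M_e+o_{\prob}(1).
\]
The last average has bounded independent terms and mean $\cov(\bm S_n)$.
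Chebyshev's inequality gives (i).

For (ii) and (iii), it suffices to consider subsequences along which $\bm\Gamma_n$ has a limit $\bm\Gamma$.
Lindeberg's theorem, applied to $\bm S_n$, gives $\bm R_n\indist\mathcal N(\bm0,\bm\Gamma)$.
Given the data, $\bm S^\dagger$ is exactly $\mathcal N(\bm0,\widehat{\bm\Gamma}_n)$, and $\widehat{\bm\Gamma}_n\inprob\bm\Gamma$.
If $\bm a^{\tp}\bm\Gamma\bm a>0$, the common limiting distribution function in (ii) is continuous, so the convergence is uniform in $z$.
In (iii), both weight vectors sum to one, so the quantity equals $\{\bm w(\widehat{\bm\Gamma}_n)-\bm w(\bm\Gamma_n)\}^{\tp}\bm R_n$.
This is $o_{\prob}(1)$ because $\bm w$ is continuous at the positive definite matrix $\bm\Gamma$.
\end{proof}

\begin{remark} \label{rem:degenerate}
Take $K=1$ and $\alpha=\beta<1/2$, and let $H$ be a triangle and $\bm A$ the empty network.
The $X_e$ are independent and identically distributed, with mean zero and variance $\sigma^2>0$, and $Q_0=Q_1=c^2\sigma^2$.
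With $t=\binom n3$, we have $\Gamma_n=N\sigma^6/t$ and
\[
 \frac{\widehat\Gamma_n}{\Gamma_n}=\frac1{t\sigma^4}\sum_{i<j}\Big(\sum_{l\ne i,j}X_{il}X_{jl}\Big)^2 .
\]
The double sum has mean $3t\sigma^4$ and variance $O(n^4)$.
Indeed, each of its $O(n^3)$ square terms shares a node pair with $O(n)$ others, and its cross terms add up to a fixed multiple of a sum of $O(n^4)$ orthogonal products around four-cycles.
Thus $\widehat\Gamma_n/\Gamma_n\inprob3$.
If the conclusion of (ii) held, then $R_n/\sqrt{\Gamma_n}$, which has second moment one, would converge in distribution to $\mathcal N(0,3)$.
Fatou's lemma rules this out.
\end{remark}

\end{document}
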